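# Exact robust counterparts for constraints with bounded and normal uncertain parameters: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust counterparts replace a probabilistic requirement with a convex constraint, usually at the cost of conservatism. This work determines when that cost can be avoided for a single linear constraint with independent parameters, of which $n$ are bounded and the rest are normal. The bounded distributions are arbitrary and may be discrete or asymmetric. The decisions considered are those for which the standard deviation of the normal part is at least $\rho$ times the largest single bounded perturbation.

It is proven that, at each violation probability $\epsilon\le\epsilon_0<1/2$, one convex uncertainty set reproduces the chance constraint exactly on these decisions, provided that $\pi^2\rho^2\ge\ln n+2\ln\ln n+C(\epsilon_0)$. Under the same condition, if only the means of the bounded parameters are known, the exact worst case places each of them on its two endpoints.

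For fixed $\epsilon<1/2$ and $\rho$ above a constant, the convexity threshold is sharp up to the additive constant. Below it, conservatism of order $e^{-\pi^2\rho^2/2}$ can be achieved regardless of $n$, in polynomial time for finitely supported distributions. For large $n$, no uncertainty set improves this order in general, and neither does any polynomial-time algorithm unless P = NP.

*Keywords:* Robust optimization; Chance constraints; Probabilistic bounds; Convexity; Computational complexity

## 1. Introduction

A modeler who chooses an uncertainty set usually has a probability in mind: the solution should violate a constraint with probability at most $\epsilon$. The interval + ellipsoidal set (Ben-Tal and Nemirovski, 2000) and the interval + polyhedral set (Bertsimas and Sim, 2004) meet this requirement through *a priori* bounds, which have since been tightened and generalized (Nemirovski and Shapiro, 2006; Guzman et al., 2016, 2017; Bertsimas et al., 2021). Matthews et al. (2017) extended the sets and bounds to constraints containing both bounded and unbounded parameters. These counterparts are safe, but they reject decisions whose true violation probability is acceptable. The underlying question is how much of this conservatism is necessary.

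Conservatism can be removed completely only if the chance constraint is convex. Convexity is known for normal and elliptical parameters (van de Panne and Popp, 1963; Calafiore and El Ghaoui, 2006) and for symmetric log-concave parameters (Meyer and Reisner, 1991; Lagoa et al., 2005). Certain other continuous models become convex at small enough $\epsilon$ (Henrion and Strugarek, 2008; Zhang and Lisser, 2026). With discrete data, chance-constrained programs are generally nonconvex and NP-hard (Luedtke et al., 2010). Normal noise is known to create log-concavity when it exceeds the radius of the entire bounded support in every direction (Bardet et al., 2018; Brigati and Pedrotti, 2024). That does not apply to the model of Matthews et al. (2017), where a discrete coefficient stays discrete however large the normal coefficients are.

A second source of conservatism appears when the bounded distributions are unknown. Maximizing a tail probability over independent variables with given moments is a problem going back to Hoeffding (1955). The case of nonnegative variables with known means was settled only recently (Ling, 2026), and the standard comparisons for bounded variables lose a constant factor (Bentkus, 2004). For mixed constraints, Matthews et al. (2017, Section 5) suggest assigning a conservative distribution to each unknown bounded parameter.

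In this work, it is shown that the normal parameters of a mixed constraint can remove both difficulties. Consider one constraint with independent parameters, $n$ bounded and the rest normal. Restrict attention to decisions whose normal standard deviation $\sigma$ is at least $\rho$ times every single bounded perturbation.

1. If $\pi^2\rho^2\ge\ln n+2\ln\ln n+C(\epsilon_0)$, an exact uncertainty set exists for all bounded distributions and all $\epsilon\le\epsilon_0<1/2$ (Theorem 1). The normal part may then carry as little as a fraction $O(\ln n/n)$ of the total variance.
2. For fixed $\epsilon<1/2$ and $\rho\ge\rho_0(\epsilon)$, there is a safe set with conservatism $O(e^{-\pi^2\rho^2/2})$ in units of $\sigma/\rho$, for every $n$ (Theorem 2).
3. If $p$ moments of each bounded parameter are known, the exact worst-case distribution is identified when $\pi^2\rho^2\ge p\ln n+C$ and the violation probability is below a level depending only on $p$ (Theorem 3).
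4. For fixed $\epsilon<1/2$ and $\rho\ge\rho_0(\epsilon)$, random signs show that the threshold in item 1 is optimal, as is the order in item 2 for large $n$ (Theorem 4). For finitely supported distributions, accurate optimization passes from NP-hard to polynomial time at $\rho\sim\sqrt{\ln n}/\pi$ (Proposition 5 and Theorem 5).

Section 2 gives the model. Section 3 derives the curvature of the chance constraint, and Section 4 constructs the counterparts. Section 5 treats unknown distributions, and Section 6 provides the examples that prove optimality.

## 2. Background

In the notation of Matthews et al. (2017), with the row index suppressed, the uncertain constraint is

$$\sum_j a_jx_j+\sum_{j\in J}\xi_j\hat a_jx_j\le b,\qquad J=J^{(b)}\cup J^{(u)},\quad J^{(b)}=\{1,\dots,n\}. \tag{1}$$

The $\xi_j$ are independent. They take values in $[-1,1]$ for $j\in J^{(b)}$ and are standard normal for $j\in J^{(u)}$. An uncertain right-hand side is represented by a variable fixed at one. Define

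$$y(x):=(\hat a_jx_j)_{j\in J^{(b)}},\qquad \sigma(x):=\Big(\sum_{j\in J^{(u)}}\hat a_j^2x_j^2\Big)^{1/2}.$$

The random part of (1) has the distribution of

$$S=\sum_{j=1}^n y_j\xi_j+\sigma G,$$

where $G$ is an independent standard normal variable. For $\sigma>0$, let $F$ and $f$ be the distribution function and density of $S$, and let $q(y,\sigma)$ solve $F(q)=1-\epsilon$. The function $q$ is smooth and positively homogeneous of degree one. Constraint (1) is violated with probability at most $\epsilon$ exactly when

$$\sum_j a_jx_j+q(y(x),\sigma(x))\le b. \tag{CC}$$

The generalized interval + ellipsoidal counterpart replaces (CC) by

$$\sum_j a_jx_j+\sum_{j\in J^{(b)}}\hat a_j|x_j-z_j|+\Omega\sqrt{\|y(z)\|_2^2+\sigma(x)^2}\le b, \tag{GIE-RC}$$

where $\Omega=\sqrt{2\ln(1/\epsilon)}$ suffices for parameters of mean zero. For many equal perturbations and $\epsilon=0.01$, this reserves about $3.03$ standard deviations against random signs, whereas about $2.33$ are needed. The excess grows like $\sqrt n$.

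The results below concern the convex cone

$$\mathcal K_\rho:=\{(y,\sigma):\sigma>0,\ \sigma\ge\rho\|y\|_\infty\},\qquad\rho\ge1,$$

and are expressed through

$$\omega:=e^{-\pi^2\rho^2/2},\qquad \Lambda:=\sqrt n\,\rho^2\omega.$$

The quantity $\Lambda$ decreases in $\rho$, and a small $\Lambda$ forces a large $\rho$. For $n\ge3$ and a large constant $C$, $\Lambda$ is small when $\pi^2\rho^2\ge\ln n+2\ln\ln n+C$ and large when $\pi^2\rho^2\le\ln n+2\ln\ln n-C$.

By homogeneity, the proofs take $\sigma=\rho$ and $\|y\|_\infty\le1$. Write

$$X_j:=y_j(\xi_j-\mathbf E\xi_j),\qquad V:=\sum_{j=1}^n\mathbf EX_j^2\le n,\qquad s^2:=V+\rho^2,\qquad \zeta:=\frac{t-\mathbf ES}{s}.$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z_\epsilon:=\Phi^{-1}(1-\epsilon)$. Since $|X_j|\le2$ and $G$ can be split into arbitrarily small independent pieces, the Berry–Esseen theorem (Petrov, 1975, Chapter V) gives

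$$|F(t)-\Phi(\zeta)|\le C/s. \tag{2}$$

Constants $c$, $C$ and those in $O(\cdot)$ depend only on the fixed probability level and on derivative or moment orders. Terms $o(1)$ tend to zero as $\rho\to\infty$, uniformly in $n$, the distributions, and all other data.

The link between quantiles and support functions is standard (Bertsimas et al., 2018) and is used in the following form. A function $h$ on $\mathcal K_\rho$ is called *admissible* if it is continuously differentiable, convex, positively homogeneous of degree one, and nondecreasing in $\sigma$.

**Proposition 1.** *For admissible $h$, define*

$$U_h:=\overline{\operatorname{conv}}\,\big\{\xi:\ \xi^{(b)}=\nabla_yh(v),\ \|\xi^{(u)}\|_2\le\partial_\sigma h(v)\ \text{ for some }v\in\mathcal K_\rho\big\}.$$

*Then $U_h$ is compact, and for every $x$ with $(y(x),\sigma(x))\in\mathcal K_\rho$,*

$$\max_{\xi\in U_h}\sum_{j\in J}\xi_j\hat a_jx_j=h(y(x),\sigma(x)).$$

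**Proof.** The gradient is continuous and constant along rays, so it is bounded. The maximum equals $\sup_v\nabla h(v)\cdot(y(x),\sigma(x))$. By convexity and Euler's identity, each term is at most $h(y(x),\sigma(x))$, with equality at $v=(y(x),\sigma(x))$. □

## 3. General derivation of the curvature of the chance constraint

A *direction* is a random variable $W=w_0G+\sum_{j=1}^nw_j\xi_j+\text{constant}$. It is *normalized* if $\mathbf EW=0$, $\mathbf EW^2=1$ and $\operatorname{Cov}(W,S)=0$. For $k=0,1,2$, let $m_k$ be the density of the measure $A\mapsto\mathbf E[W^k\mathbf 1_{S\in A}]$. Thus $m_0=f$.

A *filtered* model is also needed. Fix a piecewise polynomial $\chi:\mathbb R\to[0,1]$ of class $C^4$, with rational data, that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $\rho\ge2$, set

$$u_1:=\pi-2\rho^{-2},\qquad u_0:=\pi-\rho^{-2},$$

$$\gamma(\tau):=e^{-\tau^2/2},\qquad \gamma^\circ(\tau):=\gamma(\tau)\,\chi\big(\rho(\pi\rho-|\tau|)\big).$$

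Then $\gamma^\circ(\rho u)$ equals $\gamma(\rho u)$ for $|u|\le u_1$ and vanishes for $|u|\ge u_0$. In the filtered model, $G$ is given the signed density whose Fourier transform is $\gamma^\circ$. This density is smooth and even, has total mass one, and is $O(|t|^{-4})$ at infinity. The resulting functions are denoted $F^\circ$ and $m_k^\circ$. The function $\gamma^\circ$ is held fixed when $(y,\sigma)$ varies, so $F^\circ$, like $F$, is unchanged when $(t,y,\sigma)$ is rescaled.

The derivative formulas in the next proposition are due to Gouriéroux et al. (2000).

**Proposition 2.** *Let $q_W(r)$ be the $(1-\epsilon)$-quantile of $S+rW$. At $t=q_W(0)$, with $\mu:=m_1/m_0$,*

$$q_W'(0)=\mu,\qquad q_W''(0)=-\frac{m_2'-2\mu m_1'+\mu^2m_0'}{m_0}. \tag{3}$$

*Replacing $W$ by $\alpha W+\beta S+d$ multiplies $q_W''(0)$ by $\alpha^2$. The same statements hold in the filtered model at any root of $F^\circ=1-\epsilon$ where $m_0^\circ>0$.*

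**Proof.** At $r=0$, the distribution function of $S+rW$ satisfies $\partial_tF=m_0$, $\partial_rF=-m_1$ and $\partial_r^2F=m_2'$, as is seen by taking Fourier transforms. Implicit differentiation gives (3). The last claim follows by differentiating the identity

$$q_{\alpha W+\beta S+d}(r)=(1+r\beta)\,q_W\!\Big(\frac{r\alpha}{1+r\beta}\Big)+rd.$$

Neither argument uses positivity of the density of $G$. □

It is therefore enough to check convexity along normalized directions. Such a direction may depend almost entirely on one very skewed parameter, so it need not be close to normal. The following estimate nevertheless holds uniformly over all of them.

**Proposition 3.** *Let $\rho\ge2$ and $(e_0,e_1,e_2):=(1,0,1)$. For each integer $l\ge0$, uniformly in $t$ and in normalized $W$,*

$$s^{l+1}m_k^{(l)}(t)=e_k\varphi^{(l)}(\zeta)+o(1)+O(s^l\rho^k\omega), \tag{4}$$

$$s^{l+1}(m_k^\circ)^{(l)}(t)=e_k\varphi^{(l)}(\zeta)+o(1), \tag{5}$$

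$$|F(t)-F^\circ(t)|\le C\omega/s. \tag{6}$$

**Proof.** Write $W=w_0G+B$, where $B=\sum_{j=1}^nW_j$ and $W_j=w_j(\xi_j-\mathbf E\xi_j)$. In either model, define

$$g_k(u):=\mathbf E\big[W^ke^{iu(S-\mathbf ES)}\big],\qquad\phi_j(u):=\mathbf Ee^{iuX_j},\qquad H(u):=\sum_{j=1}^n\big(1-|\phi_j(u)|^2\big).$$

*Envelope.* With $\|\cdot\|$ denoting the $L^2$ norm,

$$\sum_{j=1}^n\big|\mathbf EW_je^{iuX_j}\big|\overset{1}{=}\sum_{j=1}^n\big|\mathbf EW_j(e^{iuX_j}-\phi_j)\big|\overset{2}{\le}\sum_{j=1}^n\|W_j\|\sqrt{1-|\phi_j|^2}\overset{3}{\le}\sqrt H,$$

where 1 uses $\mathbf EW_j=0$, and 2 and 3 use the Cauchy–Schwarz inequality and $\sum_j\|W_j\|^2\le1$.

Any product of the $|\phi_j|$ that omits at most two factors is at most $e^{1-H/2}$. Expanding $B^k$ and using independence therefore gives

$$\big|\mathbf EB^ke^{iu\sum_jX_j}\big|\le e(1+H)e^{-H/2}\le Ce^{-H/4},\qquad k=0,1,2.$$

The $k$th derivatives of $\gamma$ and $\gamma^\circ$ are both bounded by $C(1+\tau^2)^{k/2}e^{-\tau^2/2}$. Indeed, differentiating the cutoff produces a factor $\rho$, and $\rho\le|\tau|$ wherever the cutoff varies. Since $|w_0|\le1$, both models satisfy

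$$|g_k(u)|\le C(1+\rho^2u^2)^{k/2}\,e^{-\rho^2u^2/2-H(u)/4}. \tag{7}$$

*Properties of $H$.* Let $D_j:=(X_j-X_j')/2\in[-1,1]$, where $X_j'$ is an independent copy of $X_j$. Then $H(u)=2\sum_j\mathbf E\sin^2(uD_j)$. Concavity of the sine on $[0,\pi]$ gives

$$H(u)\ge V\sin^2u,\qquad|u|\le\pi. \tag{8}$$

The function $\sqrt H$ is even, and it is subadditive by Minkowski's inequality; this property is used here as in Halász (1977). If $u_*$ minimizes $H$ on a closed interval $I$ of length one, then for $u\in I$,

$$4H(u)\ge H(u-u_*)\ge cV(u-u_*)^2.$$

Consequently, when $V>0$,

$$\int_Ie^{-H(u)/4}\,du\le C/\sqrt V. \tag{9}$$

*High frequencies.* For $|u|\ge u_1$,

$$\rho^2u^2/2\ge\pi^2\rho^2/2-2\pi+2\rho^2(|u|-u_1).$$

Hence (7) gives $|u|^l|g_k(u)|\le C\rho^k\omega\,e^{-\rho^2(|u|-u_1)}e^{-H(u)/4}$. This can be integrated by discarding $H$, or by applying (9) on consecutive unit intervals. Taking the better of the two bounds,

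$$\int_{|u|\ge u_1}|u|^l|g_k(u)|\,du\le C\rho^k\omega\min\{\rho^{-2},V^{-1/2}\}\le C\rho^k\omega/s. \tag{10}$$

*Low frequencies.* It will be shown that, in both models,

$$\int_{|\tau|\le su_0}|\tau|^l\,\big|g_k(\tau/s)-e_ke^{-\tau^2/2}\big|\,d\tau=o(1). \tag{11}$$

Put $u=\tau/s$. On $\pi/2\le|u|\le u_0$, (8) gives $H\ge cV\rho^{-4}$. By (7), the contribution of $g_k$ on this range is at most

$$Cs^{l+1}\rho^2e^{-\pi^2\rho^2/8}e^{-cV/\rho^4}\le C\rho^{2l+4}e^{-\pi^2\rho^2/8}=o(1).$$

On $|u|\le\pi/2$, (7) and (8) give $|g_k(\tau/s)|\le Ce^{-\tau^2/\pi^2}$. It thus suffices to prove uniform convergence on $|\tau|\le T$ for each fixed $T$. There $|u|\le T/\rho$, and the two models agree for large $\rho$.

From $\phi_j=1-u^2\mathbf EX_j^2/2+O(|u|^3\mathbf EX_j^2)$, it follows that $g_0(\tau/s)=e^{-\tau^2/2}+o(1)$. Now include $X_0:=\rho G$ and $W_0:=w_0G$, and for $0\le j\le n$ put

$$\alpha_j:=\frac{\mathbf EW_je^{iuX_j}}{\phi_j},\qquad\beta_j:=\frac{\mathbf EW_j^2e^{iuX_j}}{\phi_j}-\alpha_j^2.$$

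By independence,

$$g_1=g_0\sum_j\alpha_j,\qquad g_2=g_0\Big[\Big(\sum_j\alpha_j\Big)^2+\sum_j\beta_j\Big].$$

For $j\ge1$, the bound $|X_j|\le2$ gives

$$\alpha_j=iu\,\mathbf EW_jX_j+O\big(u^2\|W_j\|\|X_j\|\big),\qquad\beta_j=(1+O(|u|))\,\mathbf EW_j^2.$$

For $j=0$, these identities hold with no error. Because $W$ is normalized, $\sum_j\alpha_j=O(u^2s)=O(T^2/\rho)$ and $\sum_j\beta_j=1+O(T/\rho)$. This proves (11).

Fourier inversion with (10) and (11) gives (4). In the filtered model, $g_k$ vanishes for $|u|\ge u_0$, so (11) alone gives (5). Finally, with $g_0$ taken in the original model, $|F-F^\circ|\le\int_{|u|\ge u_1}|g_0(u)|\,|u|^{-1}du$, and (10) gives (6). □

Small probabilities are reached by Cramér's exponential change of measure. Mikulincer and Sohn (2025) obtain related uniform estimates for random signs under a Gaussian penalty on a weighted sum.

Let $L(\theta):=\ln\mathbf Ee^{\theta S}$, and let $Pr_\theta$ have density $e^{\theta S-L(\theta)}$ with respect to the original measure. Under $Pr_\theta$, the parameters remain independent, the bounded ones remain in $[-1,1]$, and $G$ is only translated. Proposition 3 therefore applies under $Pr_\theta$, with

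$$s_\theta^2=L''(\theta)\in[\rho^2,\rho^2+n],\qquad m_k(t)=e^{L(\theta)-\theta t}\,m_{k,\theta}(t). \tag{12}$$

For a given $t$, let $\theta$ be the unique solution of $L'(\theta)=t$. Then $\zeta=0$ under $Pr_\theta$. Put $\lambda:=\theta s_\theta$.

**Proposition 4.** *If $\nu>0$ and $t\ge\mathbf ES+\nu s$, then $\lambda\ge\nu e^{-\nu/\rho}$.*

**Proof.** Here $\theta>0$. If $\theta\ge\nu/\rho$, then $\lambda\ge\nu$. Otherwise, note that $|L'''|\le2L''$, since the centered bounded summands have modulus at most two. Hence $r\mapsto\ln s_r$ is 1-Lipschitz, and $s_r^2\le s\,s_\theta e^{\theta}$ for $0\le r\le\theta$. Thus

$$\nu s\le\int_0^\theta s_r^2\,dr\le s\lambda e^{\nu/\rho}.\qquad\square$$

## 4. Exact and nearly exact uncertainty sets

### 4.1. Exact uncertainty set

**Theorem 1.** *For every $\epsilon_0<1/2$ there is $c>0$ with the following property. If $\rho\ge1$ and $\Lambda\le c$, then $q$ is admissible on $\mathcal K_\rho$ for every $\epsilon\in(0,\epsilon_0]$ and all independent $\xi_1,\dots,\xi_n$ with values in $[-1,1]$. Consequently, whenever $(y(x),\sigma(x))\in\mathcal K_\rho$, the chance constraint (CC) is equivalent to*

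$$\sum_ja_jx_j+\max_{\xi\in U_q}\sum_{j\in J}\xi_j\hat a_jx_j\le b. \tag{EX-RC}$$

**Proof.** Fix $\nu>0$ with $1-\Phi(\nu)>\epsilon_0$, and let $t=q(y,\rho)$. Taking $c$ small makes $\rho$ large. Then (2) gives $t\ge\mathbf ES+\nu s$, and Proposition 4 gives $\lambda\ge\nu/2$.

Any direction is either almost surely affine in $S$, in which case its curvature is zero, or has the form $\alpha W+\beta S+d$ with $W$ normalized under $Pr_\theta$. By Proposition 2, only such $W$ need be considered.

Let $\delta$ bound the errors in (4) under $Pr_\theta$ for $l\le1$ and $k\le2$. Since $s_\theta\le\rho+\sqrt n$, one may take $\delta=o(1)+O(\Lambda)$. In particular, $\mu=O(\delta)$, and

$$\begin{aligned}s_\theta\,q_W''(0)&\overset{1}{=}\lambda\,\frac{m_{2,\theta}-2\mu m_{1,\theta}+\mu^2m_{0,\theta}}{m_{0,\theta}}-s_\theta\,\frac{m_{2,\theta}'-2\mu m_{1,\theta}'+\mu^2m_{0,\theta}'}{m_{0,\theta}}\\&\overset{2}{=}\lambda\,(1+O(\delta))+O(\delta)\\&\overset{3}{>}0,\end{aligned}$$

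where 1 follows from (3) and (12), 2 from (4) at $\zeta=0$ together with $\varphi'(0)=0$, and 3 from $\lambda\ge\nu/2$ once $c$ is small. Thus $q$ is convex on $\mathcal K_\rho$.

The same estimates give $s_\theta f'(t)/f(t)=-\lambda+O(\delta)<0$. The heat equation $\partial_\sigma F=\sigma f'$ then yields $\partial_\sigma q=-\sigma f'/f>0$. Proposition 1 completes the proof. □

By (3), the bounded coordinates of $U_q$ are generated by the conditional means $\mathbf E[\xi_j\mid S=q]$. They lie in $[-1,1]$, so the exact set automatically satisfies the interval restriction of Matthews et al. (2017).

### 4.2. Nearly exact uncertainty set for any number of parameters

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ there are $\rho_0$ and $C$ with the following property. For every $\rho\ge\rho_0$, every $n$, and all independent $\xi_1,\dots,\xi_n$ with values in $[-1,1]$, there is an admissible $h$ such that*

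$$q(y,\sigma)\le h(y,\sigma)\le q(y,\sigma)+Ce^{-\pi^2\rho^2/2}\,\frac\sigma\rho\qquad\text{on }\mathcal K_\rho.$$

**Proof.** Consider the window of values $t$ with $|\zeta-z_\epsilon|\le1$. By (2) and (4)–(6), both $F$ and $F^\circ$ equal $\Phi(\zeta)+o(1)$ there, and both have derivative at least $c/s$.

The equation $F^\circ=1-\epsilon$ therefore has a unique root $q^\circ$ in the window, and at this root $\zeta=z_\epsilon+o(1)$. The function $q^\circ$ is homogeneous, and it is twice continuously differentiable by the implicit function theorem. By (6), $|q^\circ-q|\le C'\omega$ when $\sigma=\rho$.

For normalized $W$, (3) and (5) give

$$s\,(q_W^\circ)''(0)=-\frac{\varphi'(z_\epsilon)}{\varphi(z_\epsilon)}+o(1)=z_\epsilon+o(1)>0.$$

Thus $q^\circ$ is convex.

For monotonicity, differentiate the inversion formula for $F^\circ$ with respect to $\sigma$. The Gaussian factor of $\gamma^\circ(\sigma u)$ contributes

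$$\rho\,(m_0^\circ)'(q^\circ)=\rho s^{-2}\big(\varphi'(z_\epsilon)+o(1)\big).$$

The derivative of the cutoff is supported on $u_1\le|u|\le u_0$. By (8), it contributes at most $C\rho\,\omega e^{-cV/\rho^4}=o(1)\,s^{-2}$ in modulus. Hence $\partial_\sigma F^\circ<0$ at the root, and $\partial_\sigma q^\circ>0$.

The function $h:=q^\circ+C'\omega\sigma/\rho$ has all the required properties. □

### 4.3. Use of the counterparts in optimization

The splitting in (GIE-RC) extends both counterparts to decisions with larger bounded perturbations. Suppose that $\sigma(x)\ge\sigma_0>0$ on a convex feasible region, as happens with a normal right-hand side. With $h=q$ from Theorem 1, or $h$ from Theorem 2, impose

$$\begin{aligned}\sum_ja_jx_j+\sum_{j\in J^{(b)}}\hat a_j|x_j-z_j|+h(y(z),\sigma(x))&\le b,\\ \hat a_j|z_j|&\le\sigma_0/\rho\qquad\forall j\in J^{(b)}.\end{aligned}$$

This system is convex, and it implies (CC) because $|\xi_j|\le1$ on $J^{(b)}$. It retains the accuracy of the corresponding theorem whenever $z=x$ is allowed.

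For complexity statements, consider the problem

$$\min_{y\in Y}\ a^Ty+q(y,\rho), \tag{P}$$

where $Y\subseteq[-1,1]^n$ is a nonempty polytope given by inequalities. Its value is the smallest $b$ for which the chance constraint can be met on $Y$. The level $\epsilon\in(0,1/2)$ is fixed, and all data are rational.

**Proposition 5.** *Suppose that the $\xi_j$ have explicitly listed finite distributions and that $\rho\ge\rho_0(\epsilon)$. In time polynomial in the input size and $\ln(1/\eta)$, the value of (P) can be computed within $\eta+C\omega$. Under the condition of Theorem 1, it can be computed within $\eta$.*

**Proof.** Minimize with the convex function $q^\circ$ in the first case and with $q$ in the second. The ellipsoid method approximately minimizes a bounded convex function over a rational polytope in polynomial time, given an evaluation oracle of arbitrary precision (Grötschel et al., 1988, Section 4.3, applied to the truncated epigraph in its affine hull).

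Both distribution functions have slope at least $c/s$ on the window used in Theorem 2. By bisection, it therefore suffices to evaluate

$$F(t)=\frac12-\frac1\pi\int_0^\infty\gamma(\tau)\,\mathbf E\sin\Big(\frac\tau\rho\Big(\sum_jy_j\xi_j-t\Big)\Big)\frac{d\tau}\tau$$

and its analogue with $\gamma^\circ$, for $t$ in that window. The expectation is the imaginary part of an explicit product with one finite sum for each parameter.

For $d$ bits of accuracy, the integral can be cut off at $\tau=O(\sqrt d)$. Apart from the piecewise polynomial cutoff, the integrand is entire and is $O(n)$ on the strip $|\operatorname{Im}\tau|\le1/n$. Taylor expansions of polynomial order, on intervals of length at most $1/(2n)$, give the required accuracy. □

## 5. Exact probabilistic bounds for unknown distributions

Suppose now that only the first $p$ moments of each bounded parameter are known. The Markov–Krein theorem (Karlin and Studden, 1966, Chapter III) states that, among the distributions on $[-1,1]$ with these moments, a single one maximizes $\mathbf E\psi$ for all smooth $\psi$ with $\psi^{(p+1)}\ge0$. For $p=1$, it is supported on $\{-1,1\}$. For $p=2$, it is supported on $1$ and at most one other point.

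Let $\xi_j^*$ have this distribution when $y_j\ge0$. When $y_j<0$, apply the same construction to $-\xi_j$ and reflect the result. Let $S^*:=\sum_jy_j\xi_j^*+\sigma G$, with independent terms.

Let $\nu_p$ be the largest zero of the Hermite polynomial $He_p=(-1)^p\varphi^{(p)}/\varphi$. For example, $\nu_1=0$ and $\nu_2=1$.

**Theorem 3.** *For every $p\ge1$ and $\epsilon_0<1-\Phi(\nu_p)$ there is $c>0$ with the following property. If $\rho\ge1$, $n^{p/2}\omega\le c$, $(y,\sigma)\in\mathcal K_\rho$, and $Pr\{S^*>t\}\le\epsilon_0$, then*

$$\max Pr\{S>t\}=Pr\{S^*>t\}.$$

*The maximum is over all independent $\xi_j\in[-1,1]$ with the given first $p$ moments.*

**Proof.** Assume $y\ge0$ by reflection. Fix $\nu_p<\nu<\nu'$ with $1-\Phi(\nu')>\epsilon_0$.

First consider any sum $S$ of the form in Section 2, and any $t'\ge\mathbf ES+\nu s$. Choose $\theta$ for $t'$. By (12), Leibniz's rule and (4),

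$$\begin{aligned}e^{\theta t'-L(\theta)}s_\theta^{p+1}(-1)^pf^{(p)}(t')&=\sum_{l=0}^p\binom pl\lambda^{p-l}\big(\varphi(0)He_l(0)+O(\delta)\big)\\&=\varphi(0)He_p(\lambda)+O\big(\delta(1+\lambda)^p\big),\end{aligned}$$

where $\delta=o(1)+O(n^{p/2}\omega)$. For large $\rho$, Proposition 4 gives $\lambda\ge(\nu+\nu_p)/2$. On that range, $He_p(\lambda)/(1+\lambda)^p$ is bounded below by a positive constant. For small $c$, it follows that

$$(-1)^pf^{(p)}(t')>0\qquad\text{for all }t'\ge\mathbf ES+\nu s. \tag{13}$$

Now replace $\xi_j$ by $\xi_j^*$ one index at a time. At step $j$, let $R$ be the current sum with its $j$th term removed, and put $\psi(r):=Pr\{R+y_jr>t\}$.

The replacements preserve means and do not decrease variances. Hence the standard deviation of $R$ is at most the standard deviation $s^*$ of $S^*$. By (2), $t\ge\mathbf ES^*+\nu's^*$. For $|r|\le1$ and large $\rho$,

$$t-y_jr-\mathbf ER\ge\nu's^*-2\ge\nu s^*.$$

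Applying (13) to $R$ gives

$$\psi^{(p+1)}(r)=y_j^{p+1}(-1)^pf_R^{(p)}(t-y_jr)\ge0.$$

Thus $\mathbf E\psi(\xi_j)\le\mathbf E\psi(\xi_j^*)$, and no replacement decreases the violation probability. The $\xi_j^*$ have the prescribed moments, so the maximum is attained. □

For $p=1$, the endpoint distributions do not depend on $y$, and $\sqrt n\,\omega\le\Lambda$. Suppose that $\epsilon\le\epsilon_0<1/2$ and that $\Lambda$ is sufficiently small, and form $U_q$ from the endpoint distributions. On $\mathcal K_\rho$, (EX-RC) then holds if and only if the chance constraint holds for every independent distribution with the given means. In this regime, assigning a discrete distribution, as suggested by Matthews et al. (2017), loses nothing.

## 6. Examples establishing optimality

In this section, $\epsilon\in(0,1/2)$ is fixed, and each $\xi_j$ equals $\pm1$ with equal probability. It is assumed that $\rho$ is large and $\Lambda\ge1$, so that $\rho^2/\sqrt n\le\rho^4\omega=o(1)$.

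For even $N\in[n/4,n/2]$, let $f_N$, $F_N$ and $t_N$ be the density, distribution function and $(1-\epsilon)$-quantile of $\xi_1+\dots+\xi_N+\rho G$. By (2), $t_N=z_\epsilon\sqrt N+O(1)$. Define

$$\Theta(t):=1+2\sum_{k\ge1}\omega^{k^2}\cos(\pi kt).$$

Periodic corrections of this kind go back to Esseen (1945), and were studied for smoothed sums by Bobkov and Marsiglietti (2020).

**Proposition 6.** *For $0\le l\le3$, uniformly in $t$,*

$$f_N^{(l)}(t)=N^{-1/2}\varphi(t/\sqrt N)\,\Theta^{(l)}(t)+O(\rho^{1-l}/N). \tag{14}$$

*For $1\le K\le n/2$ and $v\in[-1,1]^K$,*

$$q\big((\mathbf 1_N,v,\mathbf 0),\rho\big)=t_N+\frac{2\omega}\pi\sin(\pi t_N)\Big(1-\prod_{j=1}^K\cos\pi v_j\Big)+O\Big(\omega^2+\frac{K(K+\rho)}{\sqrt n}\Big). \tag{15}$$

*Moreover, $\sin\pi t_N\ge0.999$ for some $N$, and $\sin\pi t_N\le-0.999$ for another.*

**Proof.** By the de Moivre–Laplace local theorem (Petrov, 1975, Chapter VII), the sum of $N$ signs equals an even integer $k$ with probability $2N^{-1/2}\varphi(k/\sqrt N)+O(1/N)$, uniformly in $k$. Since $\varphi$ is Lipschitz, this probability is

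$$2N^{-1/2}\varphi(t/\sqrt N)+O\big((1+|t-k|)/N\big).$$

Multiply by $\varphi_\rho^{(l)}(t-k)$, where $\varphi_\rho$ is the density of $\rho G$, and sum over even $k$. Poisson summation gives $2\sum_k\varphi_\rho(t-k)=\Theta(t)$, and $\sum_k(1+|t-k|)\,|\varphi_\rho^{(l)}(t-k)|=O(\rho^{1-l})$. This proves (14).

Put $A:=N^{-1/2}\varphi(t_N/\sqrt N)$, which is of order $N^{-1/2}$, and $E:=K(K+\rho)/\sqrt n$. Let $\Theta_1$ be the odd primitive of $\Theta-1$, so that $\Theta_1(t)=(2\omega/\pi)\sin\pi t+O(\omega^4)$. Integrating (14) gives, for $|r|\le2K$,

$$F_N(t_N+r)=1-\epsilon+A\big[r+\Theta_1(t_N+r)-\Theta_1(t_N)+O(E)\big].$$

Let $R:=\sum_jv_j\xi_{N+j}$, and write the left side of (15) as $t_N+d$. Then $|d|\le K$ and $\mathbf EF_N(t_N+d-R)=1-\epsilon$. Hence

$$d=\Theta_1(t_N)-\mathbf E\,\Theta_1(t_N+d-R)+O(E).$$

It follows that $d=O(\omega+E)$. Since $\Theta_1'=O(\omega)$, deleting $d$ from the argument costs $O(\omega^2+E)$. The identity $\mathbf E\sin\pi(t_N-R)=\sin(\pi t_N)\prod_j\cos\pi v_j$ now gives (15).

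Taking $v=(1,1)$ shows that $t_{N+2}-t_N=o(1)$. Over the allowed range of $N$, the quantile $t_N$ increases by more than two. It therefore passes within $o(1)$ of every residue modulo two. □

### 6.1. First example: loss of convexity

**Theorem 4.** *For every $\epsilon\in(0,1/2)$ there are $\rho_0$ and $C$ such that the following hold for random signs and $\rho\ge\rho_0$.*

*(a) If $\Lambda\ge C$, then $q$ is not convex on $\mathcal K_\rho$.*

*(b) If $\sqrt n\,\omega\ge C\rho$, then every convex $h\ge q$ on $\mathcal K_\rho$ satisfies $h-q\ge\omega\sigma/(2\rho)$ at some point.*

*(c) Under the condition of (b), the conclusion of Theorem 3 for $p=1$ fails at some $y$ and $t$ with $Pr\{S^*>t\}=\epsilon$.*

**Proof.** For (a) and (b), choose $N$ with $\sin\pi t_N\ge0.999$.

(a) Put $r_l:=f_N^{(l)}(t_N)/f_N(t_N)$. By (14),

$$r_l=(1+o(1))\,\Theta^{(l)}(t_N)+O(\rho^{1-l}/\sqrt n).$$

At $y=(\mathbf 1_N,\mathbf 0)$ and $\sigma=\rho$,

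$$\begin{aligned}\partial_\sigma^2q&\overset{1}{=}-r_1-\rho^2\big(r_3-2r_1r_2+r_1^3\big)\\&\overset{2}{=}-2\pi^3\rho^2\omega\,\big(\sin\pi t_N+o(1)\big)+O(n^{-1/2}),\end{aligned}$$

where 1 follows by implicit differentiation using $\partial_\sigma F=\sigma f'$, and 2 uses $r_1,r_2=O(\omega+n^{-1/2})$. This expression is negative when $\Lambda$ is sufficiently large.

(b) Apply (15) to $v=(0,0)$, $v=(1,1)$, and their midpoint. The value of $q$ at the midpoint exceeds its average at the endpoints by at least

$$0.999\cdot\frac{2\omega}{\pi}-O\Big(\omega^2+\frac{\rho}{\sqrt n}\Big)\ge\frac\omega2.$$

A convex majorant must therefore exceed $q$ by at least $\omega/2$ at one endpoint.

(c) Choose $N$ with $\sin\pi t_N\le-0.999$, and take $K=1$ and $v=1$. By (15), the resulting quantile $t$ is smaller than $t_N$. Replacing $\xi_{N+1}$ by the constant zero preserves its mean and raises the probability of exceeding $t$ above $\epsilon$. □

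Every robust counterpart is convex in $x$, and $(y(x),\sigma(x))$ is linear in $x$ when a single normal term has positive weight and the others vanish. Part (a) therefore excludes every exact uncertainty set. Part (b) shows that no safe set improves the order in Theorem 2.

### 6.2. Second example: loss of tractability

**Theorem 5.** *Fix a rational $\epsilon\in(0,1/2)$ and $0<\kappa<1/\pi$. Let $\rho(n)$ be rational and computable in time polynomial in $n$, with $\rho_0(\epsilon)\le\rho(n)\le\kappa\sqrt{\ln n}$ for all large $n$. Then computing the value of (P) within $\omega/10$ is NP-hard, even for random signs and $a=0$.*

**Proof.** Take a 3-CNF formula with $M$ variables, where $M$ may be assumed large. Let $Q\subseteq[0,1]^M$ be its linear relaxation, in which the three literal values of each clause sum to at least one. The set $Q$ contains $(1/2,\dots,1/2)$.

If a point of $Q$ has no coordinate in $[1/3,2/3]$, then every clause has a literal of value above $2/3$. Rounding such a point satisfies the formula.

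Set $K=2M$. Since $\omega\ge n^{-\pi^2\kappa^2/2}$ and $\pi\kappa<1$, taking $n$ to be a sufficiently large fixed power of $M$ makes $\Lambda\ge1$ and $K(K+\rho)/(\omega\sqrt n)$ as small as required. With $\rho_0$ large, the error in (15) is then at most $\omega/20$.

By the evaluation procedure in Proposition 5, one can find in polynomial time an $N$ with $\sin\pi t_N\ge0.99$, together with $t_N$ to within $\omega/100$. Define

$$Y:=\{(\mathbf 1_N,v,v,\mathbf 0):v\in Q\}.$$

On $Y$, the product in (15) is $\prod_{j=1}^M\cos^2\pi v_j$.

If the formula is satisfiable, this product equals one at a satisfying assignment. The value of (P) is then at most $t_N+0.05\,\omega$.

Otherwise, the product is at most $1/4$ throughout $Q$, and the value is at least

$$t_N+\Big(\frac2\pi\cdot0.99\cdot\frac34-0.05\Big)\omega>t_N+0.42\,\omega.$$

An estimate within $\omega/10$ distinguishes the two cases. □

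For finitely supported distributions and large $n$, accuracy $1/n$ in (P) is thus attainable in polynomial time when $\rho\sim\kappa\sqrt{\ln n}$ with $\kappa>1/\pi$, and is NP-hard when $0<\kappa<1/\pi$. For a large constant $\rho$, the best error attainable in polynomial time has order $e^{-\pi^2\rho^2/2}$, unless P = NP.

## 7. Conclusions

For one linear constraint with independent bounded and normal parameters, the unavoidable conservatism of robust optimization is governed by the ratio $\rho$ of the normal standard deviation to the largest bounded perturbation. Fix a violation probability below one half, and let $\rho$ exceed a constant. Above the threshold $\pi^2\rho^2=\ln n+2\ln\ln n+O(1)$, an exact uncertainty set exists for arbitrary bounded distributions, and also when only their means are known. Below the threshold, exactness can fail, but for known distributions the loss is $O(e^{-\pi^2\rho^2/2})$ in units of $\sigma/\rho$, however many parameters are present. Random signs show that the threshold is optimal, and that this order is optimal for large $n$.

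The accuracy guarantees apply to decisions in $\mathcal K_\rho$, and the constants $c$, $C$ and $\rho_0$ have not been evaluated numerically. Joint chance constraints and unbounded parameters that are not normal are not covered.

## References

Bardet, J.-B., Gozlan, N., Malrieu, F., Zitt, P.-A., 2018. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. Bernoulli 24, 333–353.

Ben-Tal, A., Nemirovski, A., 2000. Robust solutions of linear programming problems contaminated with uncertain data. Math. Program. 88, 411–424.

Bentkus, V., 2004. On Hoeffding's inequalities. Ann. Probab. 32, 1650–1673.

Bertsimas, D., den Hertog, D., Pauphilet, J., 2021. Probabilistic guarantees in robust optimization. SIAM J. Optim. 31, 2893–2920.

Bertsimas, D., Gupta, V., Kallus, N., 2018. Data-driven robust optimization. Math. Program. 167, 235–292.

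Bertsimas, D., Sim, M., 2004. The price of robustness. Oper. Res. 52, 35–53.

Bobkov, S.G., Marsiglietti, A., 2020. Local limit theorems for smoothed Bernoulli and other convolutions. Theory Probab. Appl. 65, 62–81.

Brigati, G., Pedrotti, F., 2024. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.

Calafiore, G.C., El Ghaoui, L., 2006. On distributionally robust chance-constrained linear programs. J. Optim. Theory Appl. 130, 1–22.

Esseen, C.-G., 1945. Fourier analysis of distribution functions. Acta Math. 77, 1–125.

Gouriéroux, C., Laurent, J.P., Scaillet, O., 2000. Sensitivity analysis of values at risk. J. Empir. Finance 7, 225–245.

Grötschel, M., Lovász, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer.

Guzman, Y.A., Matthews, L.R., Floudas, C.A., 2016. New a priori and a posteriori probabilistic bounds for robust counterpart optimization: I. Unknown probability distributions. Comput. Chem. Eng. 84, 568–598.

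Guzman, Y.A., Matthews, L.R., Floudas, C.A., 2017. New a priori and a posteriori probabilistic bounds for robust counterpart optimization: II. A priori bounds for known symmetric and asymmetric probability distributions. Comput. Chem. Eng. 101, 279–311.

Halász, G., 1977. Estimates for the concentration function of combinatorial number theory and probability. Period. Math. Hungar. 8, 197–211.

Henrion, R., Strugarek, C., 2008. Convexity of chance constraints with independent random variables. Comput. Optim. Appl. 41, 263–276.

Hoeffding, W., 1955. The extrema of the expected value of a function of independent random variables. Ann. Math. Stat. 26, 268–275.

Karlin, S., Studden, W.J., 1966. Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience.

Lagoa, C.M., Li, X., Sznaier, M., 2005. Probabilistically constrained linear programs and risk-adjusted controller design. SIAM J. Optim. 15, 938–951.

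Ling, Z., 2026. On Samuels' conjecture. arXiv:2608.18392.

Luedtke, J., Ahmed, S., Nemhauser, G.L., 2010. An integer programming approach for linear programs with probabilistic constraints. Math. Program. 122, 247–272.

Matthews, L.R., Guzman, Y.A., Floudas, C.A., 2017. Generalized robust counterparts for constraints with bounded and unbounded uncertain parameters. Comput. Chem. Eng., doi:10.1016/j.compchemeng.2017.09.007.

Meyer, M., Reisner, S., 1991. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. Geom. Dedicata 37, 327–337.

Mikulincer, D., Sohn, Y., 2025. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.

Nemirovski, A., Shapiro, A., 2006. Convex approximations of chance constrained programs. SIAM J. Optim. 17, 969–996.

Petrov, V.V., 1975. Sums of Independent Random Variables. Springer.

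van de Panne, C., Popp, W., 1963. Minimum-cost cattle feed under probabilistic protein constraints. Manage. Sci. 9, 405–430.

Zhang, H., Lisser, A., 2026. Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables. arXiv:2609.15403.
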